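# What an identification formula estimates when exclusion restrictions fail: complete generalized criteria for hidden variable graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Formulas that identify a causal effect despite unmeasured confounding rest on exclusion restrictions, which are rarely credible for every person. Fulcher et al. (2020) showed that the front-door formula outlives its exclusion restriction, because it then identifies a different counterfactual mean. We determine when this happens for an arbitrary hidden variable graph on finite-valued variables, any set of exposures, and any set of doubtful restrictions. The question is whether *some* parameter is identified without the restrictions and equals the total effect when they hold.

Four nested graphical criteria, each checkable in polynomial time, are necessary and sufficient for the existence of such a parameter that is, respectively, continuous, smooth, a population average, or a population average identified without cross-world assumptions. Necessity of the first criterion is proved for variables with at least eight levels. Under the second, an explicit formula recovers each counterfactual probability to within the fraction of persons who violate the restrictions. When the first fails, every valid formula can be moved across the range of the outcome by altering an arbitrarily small fraction of the population. As a consequence of the third, every total effect has a largest unconfounded component.

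## 1 Introduction

The front-door formula of Pearl (1995) identifies the effect of a confounded exposure $A$ on an outcome $Y$, provided that $A$ acts only through an unconfounded mediator $Z$. Fulcher et al. (2020) discovered that the formula remains meaningful when $A$ also acts directly. It then equals $E[Y(A,Z(a))]$, and so identifies the indirect component of the population intervention effect of Hubbard and van der Laan (2008). They proposed this as a way to capture the unconfounded part of an effect that cannot be identified in full.

Their result raises three questions. Which other identification strategies survive the failure of their exclusion restrictions? How much of a confounded effect can be captured in a general graph? Could a different estimand avoid their cross-world independence assumption?

Existing theory mostly takes the estimand as given. There are algorithms and criteria for total effects (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), path-specific effects (Shpitser, 2013) and nested counterfactuals (Correa et al., 2021). Recent work asks when a given formula identifies a given effect, either for the front-door formula (Wu and Robeva, 2026; arXiv:2612.17270) or in general (Freni et al., 2026; Tikka, 2026). Duarte (2026) uses polynomial programming to bound a given effect when a limited fraction of persons violate an assumption.

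Closest to our questions, Shpitser and Tchetgen Tchetgen (2016, Lemma 7.3) give cases in which the functional for a total effect coincides with one for an edge intervention. Wen et al. (2024) reinterpret the front-door formula by introducing an additional intervening variable. These results exhibit particular estimands. A complete answer must also show, in the remaining graphs, that no estimand works.

We give such an answer. The positive results use edge interventions and randomized interventions in the sense of VanderWeele et al. (2014). The negative results range over all continuous, all smooth, or all linear functionals of the joint law of the counterfactuals. To our knowledge, neither the criteria nor this form of completeness has appeared before.

Section 2 sets out the model and a preparatory lemma. Section 3 gives the criteria and the main theorems, and Section 4 applies them to five graphs. Proofs are in the Appendix.

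## 2 Nonparametric Identification

Let $G$ be an acyclic directed mixed graph on observed variables $V$. Bidirected edges represent unmeasured common causes. Each variable has finitely many levels, two of which are labelled 0 and 1. Fix a topological order.

A nonempty set is *connected* if the bidirected edges within it connect it. The *districts* of a set are its maximal connected subsets. Two sets are *separated* if they are disjoint and no bidirected edge joins them.

A person is described by a response type $r=(r_v)_{v\in V}$ (Balke and Pearl, 1994). Here $r_v(x)$ is the value of $v$ when its parents are set as in the configuration $x$ of $V$. Every counterfactual is a function of $r$. A *population* is a law $\mu$ on the finite set $\mathcal R$ of types. We write $\mu(f)=\sum_r\mu(r)f(r)$, also when $\mu$ is a signed measure.

Attach a finite-valued hidden variable $U_e$ to each bidirected edge. Let $R_v(x,u)$ be the value of $v$ when its parents and its adjacent hidden variables are set, and put $R_v(x)=R_v(x,U)$. We consider two assumptions.

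**M1.** The $U_e$ and the random functions $R_v(\cdot,\cdot)$ are mutually independent.

**M2.** For each fixed $(x,u)$, the $U_e$ and the variables $R_v(x,u)$ are mutually independent.

M1 is the structural equation model with independent errors. M2 is the weaker single-world model of Robins (1986). Let $\mathcal M\subseteq\mathcal M_{sw}$ be the corresponding sets of laws of $R$. Every $\mu\in\mathcal M$ satisfies

$$\mu(fg)=\mu(f)\mu(g)\quad\text{whenever $f$ and $g$ depend on separated sets of coordinates of $r$.}\tag{1}$$

For $L\subseteq V$ define

$$\iota_{L,x}(r)=\prod_{v\in L}1\{r_v(x)=x_v\},\qquad Q_L(x)=\mu(\iota_{L,x}).$$

Thus $Q_L$ is the law of $L$ under intervention on the other variables, and the observed law is $P_\mu=Q_V$. We call $\mu$ *positive* if it satisfies

**P1.** $P_\mu(x)>0$ for all $x$.

A *parameter* is a real function $\theta$ on the simplex of all laws on $\mathcal R$. It is *identified* in a model if there is a function $\psi$ with $\theta(\mu)=\psi(P_\mu)$ for every positive $\mu$ in that model.

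For connected $D$, let $\langle D\rangle$ be the largest connected set $C\supseteq D$ in which every vertex of $C\setminus D$ has a child in $C$. Call $D$ *intrinsic* if $\langle D\rangle=D$ (Richardson et al., 2023). Call a set *closed* if all its districts are intrinsic. Every set $L$ has a smallest closed superset, also written $\langle L\rangle$; see Appendix A2.1.

If $C$ is intrinsic, then $Q_C$ is identified in $\mathcal M$. This follows from two identities of Tian and Pearl (2002):

$$Q_{L'}=\sum_{x_{L\setminus L'}}Q_L,\qquad Q_D=\prod_{v\in D}\frac{Q_{L_{\le v}}}{Q_{L_{<v}}}.\tag{2}$$

In the first, $L'\subseteq L$ contains all parents in $L$ of its members. In the second, $D$ is a district of $L$, and the subscripts denote initial segments of $L$.

The following lemma is our main tool.

**Lemma 1.** *There are functions $f_1,\dots,f_N$ on $\mathcal R$ and an index set $I$ with the following properties, where $\tau(\mu)=(\mu(f_i))_{i\le N}$.*

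*(i) There is a polynomial map $\Pi$ such that $\mu=\Pi(\tau(\mu))$ for every signed measure $\mu$ of mass one that satisfies (1).*

*(ii) Each $f_i$ with $i\in I$ is an indicator $\iota_{C,x}$ with $C$ intrinsic. On $\mathcal M$, the observed law is a function of $(\tau_i)_{i\in I}$.*

*(iii) If $\mu$ is a product law with full support, every point near $\tau(\mu)$ equals $\tau(\nu)$ for some positive $\nu\in\mathcal M$.*

*(iv) The mean $\mu(h)$ is identified in $\mathcal M$ if and only if $h$ lies in the span $\mathcal H$ of the products*

$$\prod_{C\text{ a district of }L}\iota_{C,x^C},\tag{3}$$

*where $L$ is closed and the configuration $x^C$ may vary with $C$.*

The proof is in Appendix A1.1, and we claim no novelty for its method. It applies the perturbation argument of Evans (2018) to counterfactual laws, using coordinates like those of Drton and Richardson (2008) and Evans and Richardson (2019). Koch and Imai (2025) prove a result related to (iv) under ignorability.

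## 3 Generalized Criteria

### 3.1 Generalizations of a total effect

Let $A\subset V$ be a set of exposures, let $Y\in V\setminus A$ be the outcome, and let $\phi$ be a nonconstant function of $Y$. After relabelling and rescaling, $\phi(0)=0\le\phi\le1=\phi(1)$. The target is

$$T(\mu)=E[\phi(Y(\mathbf 1))]-\lambda E[\phi(Y(\mathbf 0))],\qquad\lambda\in\{0,1\},$$

where $Y(\mathbf 1)$ and $Y(\mathbf 0)$ set all exposures to 1 and to 0. For $\lambda=1$ this is the average causal effect. For $\lambda=0$ it is a counterfactual mean, and $E[\phi(Y)]-T$ is the population intervention effect.

Let $\mathcal E$ be any set of directed edges of $G$. These are the edges an analyst would like to assume absent. The other directed edges are *retained*.

A type *conforms* if $r_v$ does not depend on $x_u$ whenever $u\to v$ is in $\mathcal E$. Let $\varepsilon(\mu)$ be the fraction of persons who do not conform, and let $\mathcal M^0=\{\mu\in\mathcal M:\varepsilon(\mu)=0\}$. This is the model for the graph $G^0$ obtained by deleting $\mathcal E$.

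**Definition.** A *generalization* of $T$ is a parameter that is identified in $\mathcal M$ and equals $T$ at every positive $\mu\in\mathcal M^0$.

Any formula $\psi$ that is valid in $G^0$ defines a generalization $\mu\mapsto\psi(P_\mu)$. The issue is what kind of parameter this can be. We consider four increasingly demanding requirements.

- It is *continuous* on the closed simplex. This says that a vanishing fraction of the population has a vanishing influence on it.
- It is *smooth*, meaning the restriction of a $C^\infty$ function on $\mathbb R^{\mathcal R}$. This includes the mean of any function of the types of finitely many independently sampled persons.
- It is a *population average* $\mu(h)$, for an arbitrary function $h$ of one person's counterfactuals.
- It is a population average that is also identified in $\mathcal M_{sw}$.

### 3.2 The criteria

Let $Y^*$ consist of $Y$ and all vertices with a directed path to $Y$ that uses only retained edges and contains no exposure. Every retained parent of a vertex of $Y^*$ lies in $Y^*\cup A$. Put $S=\langle Y^*\rangle$. Closures are always taken in the full graph $G$.

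**G1.** For every district $D$ of $Y^*$, no retained directed path inside $\langle D\rangle$ leads from an exposure to $D$.

**G2.** There is a partition of $Y^*$ into blocks $B_i$, each a union of districts of $Y^*$, and there are intrinsic sets $C_i\supseteq B_i$, such that no retained edge leads from $C_i\setminus B_i$ into $B_i$.

**G3.** No retained edge from an exposure into $Y^*$ has both ends in one district of $S$.

**G4.** No retained edge from an exposure into $Y^*$ has both ends in $S$.

We have G4 $\Rightarrow$ G3 $\Rightarrow$ G2 $\Rightarrow$ G1, and each can be checked in polynomial time (Appendix A2.2).

**Theorem 1.**

*(a) A continuous generalization exists if G1 holds. The converse holds when every variable other than $Y$ has at least eight levels.*

*(b) A smooth generalization exists if and only if G2 holds.*

*(c) A generalization that is a population average exists if and only if G3 holds.*

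*(d) A generalization that is a population average identified in $\mathcal M_{sw}$ exists if and only if G4 holds.*

Parts (b)–(d) hold for every choice of finite state spaces, including binary ones. The proof is in Appendix A1.2–A1.5. When $\mathcal E$ is empty, each criterion says that $Y^*$ is closed. This is the classical complete condition for identification of a total effect.

The estimand under G2 is explicit. Fix an exposure vector $a$ and sample one person independently for each block. Person $i$ generates a copy of the variables in $C_i$, with all copies generated together in topological order. When person $i$ needs a parent $u\notin C_i$, the value supplied is:

- $a_u$, if $u$ is an exposure;
- the value generated by person $j$, if $u\in B_j$;
- the reference level 0, otherwise.

Record $Y$ from the person $i_Y$ whose block contains it. The mean of $\phi(Y)$ in this experiment is

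$$\Psi(a)=\sum\phi\big(x^{i_Y}_Y\big)\prod_iQ_{C_i}(x^i).\tag{4}$$

The sum runs over all values of the $x^i_{C_i}$. The other coordinates of $x^i$ are filled in by the rule above.

Under G3 we take the $C_i$ to be the districts of $S$, and one person can play every role. Then $\Psi(a)$ is the mean of a single nested counterfactual.

By (2), $\Psi(a)$ is a rational function of the observed law. Its plug-in estimator is therefore consistent and asymptotically normal under P1.

### 3.3 Bias and fragility

**Theorem 2.**

*(i) Under G2, every $\mu\in\mathcal M$ satisfies*

$$\big|\Psi(a)-E[\phi(Y(a))]\big|\le\varepsilon(\mu).$$

*Under G1 there are a Lipschitz generalization $\theta$ and a constant $\kappa$ such that $|\theta-T|\le\kappa\,\varepsilon$ on $\mathcal M$.*

*(ii) Suppose G1 fails and every variable other than $Y$ has at least eight levels. Let $\psi$ be any function with $\psi(P_\mu)=T(\mu)$ for all positive $\mu\in\mathcal M^0$. For every $\rho>0$ there are positive $\nu^0,\nu^1\in\mathcal M$, at total variation distance at most $\rho$, with*

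$$\psi(P_{\nu^1})-\psi(P_{\nu^0})\ge1-\rho.$$

The first bound in (i) does not depend on the size of the graph, the number of levels or the degree of overlap. In (ii), the two populations agree on all counterfactuals for all but a fraction $\rho$ of persons. Their true counterfactual means therefore differ by at most $\rho$, while the reported answers differ by almost the whole range of the outcome.

### 3.4 The largest unconfounded component

Now let $\mathcal E$ range over sets of edges out of exposures. Then $Y^*$ and $S$ do not depend on $\mathcal E$. Let $\mathcal E^*$ be the set of edges from an exposure into $Y^*$ that have both ends in one district of $S$. Criterion G3 says exactly that $\mathcal E\supseteq\mathcal E^*$, so Theorem 1(c) gives the following.

**Corollary.** *The total effect $T$ is the sum of an identified population average and a remainder that vanishes whenever the edges in $\mathcal E$ are absent if and only if $\mathcal E\supseteq\mathcal E^*$. The same holds for the population intervention effect.*

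Thus there is a unique largest set of exposure edges whose contribution can be captured, and (4) captures it. For the population intervention effect the decomposition is

$$E[\phi(Y)]-E[\phi(Y(a))]=\big\{E[\phi(Y)]-\Psi(a)\big\}+\big\{\Psi(a)-E[\phi(Y(a))]\big\}.$$

No other definition of effects as population averages can remove an edge from $\mathcal E^*$.

## 4 Examples

In each row of Table 1, $T$ is identified in $G^0$ but not in $G$. The rows show that all the implications between the criteria are strict.

**Table 1.** Strongest criterion satisfied in five graphs.

| | Retained edges | Bidirected edges | $\mathcal E$ | Criterion |
|---|---|---|---|---|
| 1 | $W\to Z\to A\to Y$ | $A\leftrightarrow W\leftrightarrow Y$ | $Z\to Y$ | G4 |
| 2 | $A\to Z\to Y$ | $A\leftrightarrow Y$ | $A\to Y$ | G3 |
| 3 | $X\to A\to Z\to Y$, $W\to Y$ | $A\leftrightarrow W\leftrightarrow X\leftrightarrow Z$ | $A\to W$ | G2 |
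| 4 | $A\to Z\to Y$, $X\to M\to Y$ | $A\leftrightarrow M\leftrightarrow W\leftrightarrow X\leftrightarrow Z$ | $A\to M$, $W\to M$ | G1 |
| 5 | $W\to Z\to A\to Y$ | $A\leftrightarrow W\leftrightarrow Y$ | $W\to Y$ | none |

Rows 1 and 5 both concern the napkin graph. In row 1, $S=\{Y\}$ and the generalization is the controlled mean $E[\phi(Y(a,z=0))]$. In row 5, $\langle\{Y\}\rangle=\{W,A,Y\}$ contains the retained edge $A\to Y$, so G1 fails. Two exclusion restrictions of the same design can thus have opposite status.

Row 2 is the setting of Fulcher et al. (2020), with covariates omitted. The districts of $S$ are $\{A,Y\}$ and $\{Z\}$. Formula (4) is the front-door formula, and it equals $E[\phi(Y(A,Z(a)))]$. Since G4 fails, no population average of counterfactuals of these variables can play this role under M2 alone.

Row 3 has a confounded mediator $W$ and a second mediator $Z$. The blocks $\{W\},\{Z\},\{Y\}$, with intrinsic sets $\{X,A,W\},\{Z\},\{Y\}$, give

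$$\Psi(a)=\sum_{z,w}E[\phi(Y)\mid z,w]\,P(w)\sum_xP(z\mid x,a)P(x).$$

This estimand takes $W$ and $Z(a)$ from different persons. That cannot be avoided: $\{X,A,W,Z\}$ is a district of $S$, so G3 fails.

In row 4, $\langle\{M\}\rangle=\{A,W,X,M\}$ contains no retained path from $A$ to $M$. The other districts of $Y^*$ are intrinsic, so G1 holds. However, the edge $X\to M$ forces the district $\{X,Z\}$ into the block of $M$, and then $A\to Z$ violates G2.

## 5 Discussion

The generalized front-door criterion is one case of a general phenomenon, governed by the position of the retained edges within intrinsic sets of the full graph. Before seeing data, an analyst can determine which exclusion restrictions affect only the interpretation of an estimate and which are needed for it to describe the population at all.

The results have limits. State spaces are finite, and the pattern of unmeasured confounding is taken as known. We have not settled whether G1 is necessary for continuity when variables have fewer than eight levels, which includes the case of a binary exposure. Generalizations need not be unique, as the choice of reference level shows.

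Finally, Theorem 2(ii) uses populations with weak overlap and many nonconforming persons. It does not say that a small $\varepsilon$ must cause a large bias when G1 fails. Characterizing the graphs in which it must is a separate problem.

## A1 Proofs of lemmas and theorems

The *kernel* of a signed measure on the types of $v$ is the function $\gamma(y,x)$ giving the mass of $\{r_v(x)=y\}$.

Every function $\gamma(y,x_{\mathrm{pa}(v)})$ with $\sum_y\gamma=0$ is the kernel of a signed measure of mass zero. To see this, take the law under which the values of $r_v$ at different parent configurations are independent, with probabilities equal to the uniform ones plus $c\gamma$ for small $c>0$. Subtract the uniform law and divide by $c$.

### A1.1 Proof of Lemma 1

Let $\mathcal F_L$ be the space of functions of $r_L$, and let $\mathcal F_L^-=\sum_{v\in L}\mathcal F_{L\setminus v}$. Then

$$\mathcal F_L/\mathcal F_L^-=\bigotimes_{v\in L}(\mathcal F_v/\mathbb R).$$

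Its dual space is spanned by products of signed measures of mass zero. Let $\mathcal J_L$ be the span of the $\iota_{L,x}$.

For each connected $C$, choose functions $f_{C,j}\in\mathcal F_C$ whose classes form a basis of $\mathcal F_C/\mathcal F_C^-$. If $C$ is intrinsic, begin with indicators $\iota_{C,x}$ whose classes form a basis of the image of $\mathcal J_C$. These initial functions make up the index set $I$.

**(i)** Consider the products $\prod_Cf_{C,j_C}$ over the districts $C$ of a set $L$. Their classes form a basis of $\mathcal F_L/\mathcal F_L^-$. As $L$ ranges over all subsets of $V$, these products span $\mathcal F_V$ by induction, and they form a basis by counting dimensions. Under (1) their means are distinct monomials in $\tau$. Expanding the indicator of each type in this basis gives $\Pi$.

**(ii)** Let $C$ be intrinsic, and let $W$ be the set of its vertices that have no child in $C$. We first show that

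$$\mathcal J_C\cap\mathcal F_C^-\subseteq\sum_{w\in W}\mathcal J_{C\setminus w}.\tag{5}$$

Let $g=\sum_xc(x)\iota_{C,x}$ lie in $\mathcal F_C^-$, where $x$ ranges over configurations of $C\cup\mathrm{pa}(C)$. A product over $C$ of measures of mass zero annihilates $g$. Hence $c$ is orthogonal to every product $\prod_{v\in C}\gamma_v(x_v,x)$ of kernels with zero sums.

For each $v$, the functions $x\mapsto\gamma_v(x_v,x)$ form a tensor product of spaces of functions of single coordinates. So the span of the products can be computed one coordinate at a time:

- In a coordinate $w\in W$, it consists of the functions with zero sum.
- Every other coordinate is a parent of a vertex of $C$, and so contributes all functions. A zero-sum factor in that coordinate does not change this, because it can be chosen nonzero at any given level.

Taking the orthogonal complement gives $c=\sum_{w\in W}c_w$, where $c_w$ does not depend on $x_w$. Since $\sum_{x_w}\iota_{C,x}=\iota_{C\setminus w,x}$ for $w\in W$, (5) follows.

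Next, each district $D$ of $C\setminus w$ is intrinsic for $w\in W$. Indeed $\langle D\rangle\subseteq C$, and $w\notin\langle D\rangle$ because $w$ has no child in $C$.

By (1), (5) and induction on $|C|$, every $Q_C(x)$ with $C$ intrinsic is a polynomial in $(\tau_i)_{i\in I}$. The observed law is the product of the $Q_C$ over the districts of $V$, and these districts are intrinsic.

**(iii)** Let $\mu=\bigotimes_v\mu_v$. For each connected $C$, let $(\delta_{C,j})_j$ be the basis dual to the classes of the $f_{C,j}$. Write

$$\delta_{C,j}=\sum_k\bigotimes_{v\in C}\delta_{C,j,k,v},$$

with all factors of mass zero. Fix a rooted bidirected spanning tree of $C$. For each $(C,j,k)$, place independent uniform signs on the edges of this tree. Let $\sigma_{C,j,k,v}$ be the product of the signs at $v$.

Given all the signs, draw the $R_v$ independently from

$$\mu_v+\sum_{(C,j,k):\,v\in C}\omega_{C,j,v}\,\sigma_{C,j,k,v}\,\delta_{C,j,k,v}.$$

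Here $\omega_{C,j,v}$ is a variable $z_{C,j}$ at the root and a fixed $\eta>0$ at the other vertices. For small $\eta$ and $z$, this defines a law $\nu_z\in\mathcal M$ with full support, which is therefore positive.

For $L\subseteq C$, the mean of $\prod_{v\in L}\sigma_{C,j,k,v}$ is one if $L$ is empty or equals $C$, and is zero otherwise. Therefore

$$\nu_z=\mu+\sum_{C,j}z_{C,j}\,\eta^{|C|-1}\,\delta_{C,j}\otimes\mu_{V\setminus C}+O(|z|^2).$$

At $z=0$, the derivative of $\nu_z(f_{C',j'})$ in $z_{C,j}$ vanishes unless $C\subseteq C'$. For $C=C'$ it equals $\eta^{|C|-1}1\{j=j'\}$. The Jacobian is thus triangular and invertible, and the inverse function theorem gives (iii).

**(iv)** The means of the products (3) are identified by (1) and (2). Conversely, suppose that $\mu(h)$ is identified. By (ii) and (iii), its polynomial in $\tau$ depends only on $(\tau_i)_{i\in I}$ on an open box, and hence everywhere. The basis products in (i) have distinct monomials as means. So only products of functions indexed by $I$ appear in $h$, and these have the form (3). ∎

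### A1.2 Proof of sufficiency in Theorem 1, and of Theorem 2(i)

**Criterion G2.** The experiment of Section 3.2 produces the values $(x^i_{C_i})_i$ exactly when $\iota_{C_i,x^i}(R^i)=1$ for every person $i$. This proves (4). So $\Psi(a)$ is a polynomial in $\mu$, and it is identified because the $C_i$ are intrinsic.

Put $R^*_v=R^i_v$ for $v\in B_i$. The blocks are mutually separated, so by (1), $R^*$ has the same law as $R_{Y^*}$.

Suppose all coordinates of $R^*$ conform. A retained parent of $v\in B_i$ lies either in $B_i$ or outside $C_i$. In the second case it is an exposure, supplied at its value in $a$, or a member of another block, supplied by that block's person. By induction in topological order, the recorded outcome is the value of $Y(a)$ determined by $R^*$.

Hence $\Psi(a)$ and $E[\phi(Y(a))]$ each equal

$$E\big[\phi(Y(a))\,1\{R_{Y^*}\text{ conforms}\}\big]$$

plus a term in $[0,\varepsilon(\mu)]$. This proves the first bound of Theorem 2(i). It also shows that $\Psi(\mathbf 1)-\lambda\Psi(\mathbf 0)$ is a smooth generalization.

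In the remaining cases it likewise suffices to treat $E[\phi(Y(a))]$.

**Criterion G3.** Take the districts of $S$ as the $C_i$, with $B_i=C_i\cap Y^*$. These satisfy G2 (Appendix A2.2). Since the $C_i$ are separated, (1) shows that on $\mathcal M$ we have $\Psi(a)=\mu(h)$, where

$$h=\sum\phi\big(x_Y^{i_Y}\big)\prod_i\iota_{C_i,x^i}.$$

**Criterion G4.** Outside $S$, set exposures to their values in $a$ and other variables to 0. Let $h=\sum_{x_S}\phi(x_Y)\iota_{S,x}$. Every exposure that is a retained parent of $Y^*$ lies outside $S$, so $h=\phi(Y(a))$ for conforming types. Also $h\in\mathcal H$, so its mean is identified in $\mathcal M$.

Under M2,

$$\Pr\{R_v(x)=y_v\text{ for all }v\}=\sum_u\Pr(U=u)\prod_v\Pr\{R_v(x,u)=y_v\}.$$

So every law in $\mathcal M_{sw}$ shares all these probabilities with some law in $\mathcal M$. They determine both $\mu(h)$ and $P_\mu$. Hence $\mu(h)$ is identified in $\mathcal M_{sw}$.

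**Criterion G1.** For $v\in Y^*$, let $D$ be its district in $Y^*$ and put $C=\langle D\rangle$. Let $K$ consist of $D$ and the vertices with a retained directed path to $D$ inside $C$. By G1, $K$ contains no exposure, so $D\subseteq K\subseteq Y^*$.

Complete each configuration $x_{Y^*}$ by $a$ on the exposures and 0 elsewhere. Define

$$n_v=\sum_{x_{C\setminus K_{\le v}}}Q_C(x),\qquad d_v=\sum_{x_{C\setminus K_{<v}}}Q_C(x),$$

holding the coordinates not summed over at their completed values. These are identified linear functions of $\mu$, and $0\le n_v\le d_v$.

Start with $p=1$. Passing through $Y^*$ in topological order, update

$$p\ \leftarrow\ \frac{p\,n_v}{\max(p,d_v)},$$

with $0/0=0$. Let $p(x)$ be the final value, and put $\theta=\sum_{x_{Y^*}}\phi(x_Y)p(x)$.

On the cone $\{p\ge0,\ 0\le n\le d\}$ the update is continuous, and its piecewise partial derivatives are at most one in absolute value. So $\theta$ is Lipschitz and identified.

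Now let $\mu\in\mathcal M^0$ be positive. The sets $K_{\le v}$ and $K_{<v}$ contain all retained parents in $C$ of their members. The first identity of (2), applied in $G^0$, gives $n_v=Q_{K_{\le v}}$ and $d_v=Q_{K_{<v}}$. Since $D$ is separated from $Y^*\setminus D$,

$$\frac{n_v}{d_v}=\frac{Q_{D_{\le v}}}{Q_{D_{<v}}}=\frac{Q_{Y^*_{\le v}}}{Q_{Y^*_{<v}}},\qquad Q_{Y^*_{<v}}\le d_v.$$

By induction $p(x)=Q_{Y^*}(x)$, so $\theta=E[\phi(Y(a))]$.

This equality extends to all of $\mathcal M^0$ by continuity. Indeed, replacing each $R_v$ independently, with small probability, by a uniform conforming type makes the law positive.

Finally, given $\mu\in\mathcal M$, fix the inputs along $\mathcal E$ at 0 in every $r_v$. The resulting law lies in $\mathcal M^0$ and is within total variation distance $\varepsilon(\mu)$ of $\mu$. Since $\theta$ and $T$ are Lipschitz, the second bound of Theorem 2(i) follows. ∎

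### A1.3 Proof of necessity in Theorem 1(b)

If no retained edge leads from an exposure into $Y^*$, all four criteria hold. So assume, here and in A1.4, that there is such an edge.

**A signed family of populations.** Let $r^0_v\equiv0$. For $v\in Y^*$, let $r^1_v(x)$ equal 1 if all retained parents of $v$ equal 1 in $x$, and 0 otherwise. Write $[\cdot]$ for a point mass and put $\delta_v=[r^1_v]-[r^0_v]$. The kernel of $\delta_v$ is $e(y)r^1_v(x)$, where

$$e(y)=1\{y=1\}-1\{y=0\}.$$

Let $D_1,\dots,D_k$ be the districts of $Y^*$. For $z\in\mathbb R^k$ define

$$\mu_z=\bigotimes_{j=1}^k\Big(\bigotimes_{v\in D_j}[r_v^0]+z_j\bigotimes_{v\in D_j}\delta_v\Big)\otimes\bigotimes_{v\notin Y^*}[r_v^0].$$

This signed measure has mass one and is supported on conforming types. It satisfies (1) for two reasons. Its margin on a set keeps the term $z_j$ only if the set contains $D_j$. Also, a connected subset of the union of two separated sets lies in one of them.

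For $J\subseteq\{1,\dots,k\}$, let $\partial_J$ denote the mixed derivative in $(z_j)_{j\in J}$ at $z=0$. Write $\partial$ when $J$ is the full set. Then

$$\Delta:=\partial\mu_z=\bigotimes_{v\in Y^*}\delta_v\otimes\bigotimes_{v\notin Y^*}[r_v^0].$$

For types in the support of $\Delta$, a zero at any vertex of $Y^*$ propagates to $Y$. Hence $Y(\mathbf 0)=0$ for all these types. Likewise $Y(\mathbf 1)=0$ unless $r_v=r^1_v$ throughout $Y^*$, in which case $Y(\mathbf 1)=1$. Extending $T$ linearly to signed measures, we obtain

$$T(\Delta)=1.\tag{6}$$

Let $\theta$ be a smooth generalization, with a fixed smooth extension to $\mathbb R^{\mathcal R}$. We compute $\partial\,\theta(\mu_z)$ in two ways.

**Using agreement with $T$.** Apply Lemma 1 to $G^0$, obtaining maps $\tau^0$ and $\Pi^0$. By (i) and (iii), the function $(\theta-T)\circ\Pi^0$ vanishes near $\tau^0(\mu)$ for every product law $\mu$ with full support on the conforming types.

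Such laws approach the point mass $\mu_0$. By continuity, all derivatives of this function vanish at $\tau^0(\mu_0)$. Since $\mu_z=\Pi^0(\tau^0(\mu_z))$, the chain rule and (6) give

$$\partial\,\theta(\mu_z)=1.$$

**Using identification.** Apply Lemma 1 to $G$ and put $\Theta=\theta\circ\Pi$. By (i)–(iii) and identification, $\Theta$ depends only on $(\tau_i)_{i\in I}$ near $\tau(\mu)$, for every product law $\mu$ with full support. Letting $\mu\to\mu_0$, every partial derivative of $\Theta$ that involves an index outside $I$ vanishes at $\tau(\mu_0)$.

Since $\theta(\mu_z)=\Theta(\tau(\mu_z))$, the chain rule gives

$$1=\sum_{\pi}\ \sum_{(i_J)\in I^{\pi}}\frac{\partial^{|\pi|}\Theta}{\prod_{J\in\pi}\partial\tau_{i_J}}\big(\tau(\mu_0)\big)\prod_{J\in\pi}\partial_J\,\mu_z(f_{i_J}),$$

where $\pi$ ranges over the partitions of $\{1,\dots,k\}$.

Some term on the right is nonzero. By Lemma 1(ii), there is then a partition $\pi$ such that each $J\in\pi$ has $\partial_J\mu_z(\iota_{C,x})\ne0$ for some intrinsic $C$ and some $x$.

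Put $B=\bigcup_{j\in J}D_j$. Since each $\delta_v$ has mass zero, we must have $B\subseteq C$, and then

$$\partial_J\mu_z(\iota_{C,x})=\prod_{v\in B}e(x_v)\,r^1_v(x)\prod_{v\in C\setminus B}1\{x_v=0\}.$$

As this is nonzero, $x$ equals 1 at every retained parent of $B$ and equals 0 on $C\setminus B$. So no retained edge leads from $C\setminus B$ into $B$. The partition $\pi$ therefore verifies G2. ∎

### A1.4 Proof of necessity in Theorem 1(c) and (d)

Let $\mu(h)$ be a generalization. By Lemma 1(iv), $h\in\mathcal H$. Point masses at conforming types are limits of positive laws in $\mathcal M^0$, so $\mu(h)$ and $T$ agree at them. By (6), $\Delta(h)=1$.

For each $w\in S\setminus Y^*$, choose a child $c(w)$ in the same district of $S$. Such a child exists by Appendix A2.1.

Let $\Delta'$ be the following product of signed measures. At $v\notin S$ the factor is $[r^0_v]$. At $v\in S$ the factor has mass zero and kernel

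$$\gamma_v(y,x)=\prod_{w:\,c(w)=v}1\{x_w=0\}\times\begin{cases}e(y)\,r_v^1(x),&v\in Y^*,\\-e(y),&v\in S\setminus Y^*.\end{cases}$$

We claim that $\Delta$ and $\Delta'$ agree on $\mathcal H$. Consider a product (3) over a closed set $L$. If $Y^*\not\subseteq L$, both measures give zero, because both have a factor of mass zero at a missing vertex.

Otherwise $S\subseteq L$. Each $w\in S\setminus Y^*$ then lies in the same district $C$ of $L$ as $c(w)$, so the two are evaluated at the same configuration $x=x^C$. Under $\Delta'$, the vertex $w$ contributes the factor $-e(x_w)$ at $w$ and the factor $1\{x_w=0\}$ at $c(w)$. Their product is $1\{x_w=0\}$, which is the factor of $w$ under $\Delta$. All other factors coincide.

This proves the claim, so

$$\Delta'(h)=1\tag{7}$$

for every choice of the children $c(w)$.

**Part (c).** If G3 fails at the edge $u\to v$, choose $c(u)=v$. Then $\gamma_v$ is nonzero only if both $x_u=0$ and $x_u=1$, so it vanishes identically. Hence $\Delta'$ vanishes on $\mathcal H$, contradicting (7).

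**Part (d).** Suppose that $\mu(h)$ is also identified in $\mathcal M_{sw}$. Let $\mathcal W$ be the span of the functions $\prod_{v\in V}1\{r_v(x)=y_v\}$, over all $x$ and $y$.

Let $\delta$ be a signed measure that annihilates $\mathcal W$. Adding a small multiple of $\delta$ to the uniform law leaves the law of every vector $(R_v(x))_{v\in V}$ unchanged. The perturbed law therefore satisfies M2 with constant hidden variables, and it has the same observed law. So $\delta(h)=0$. It follows that $h\in\mathcal W$.

If G4 fails at the edge $u\to v$, then $u\in S\setminus Y^*$. The value of $\Delta'$ on any generator of $\mathcal W$ contains the factor $1\{x_u=1\}$ from $v$ and the factor $1\{x_u=0\}$ from $c(u)$. Hence $\Delta'(h)=0$, again contradicting (7). ∎

### A1.5 Proof of Theorem 2(ii), and of necessity in Theorem 1(a)

The construction builds on the parity models of Shpitser and Pearl (2006). All sums of bits are modulo 2.

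Suppose G1 fails at the district $D$, and put $C=\langle D\rangle$. Take a shortest offending path

$$u_0\to u_1\to\dots\to u_m\to v.$$

Then $u_0$ is the only exposure on the path, all the $u_i$ lie in $C\setminus D$, and $v\in D$.

For each $w\in Y^*\setminus\{Y\}$, choose a retained child $n(w)\in Y^*$. For each $w\in C\setminus D$, choose a child $c(w)\in C$ in the full graph. Fix $\eta\in(0,1/2)$.

**Coding.** Each variable carries up to three bits:

- a flag $F_i$, if it is $u_i$;
- a bit $H_w$, if it lies in $C\setminus D$;
- a bit $Z_w$, if it lies in $Y^*$.

By acyclicity $Y\notin C\setminus D$, so $Y$ carries only $Z_Y$.

Map the levels of each variable onto the combinations of its bits, sending level 0 to all zeros and level 1 to all ones. Given the bits, private noise chooses the level from a fixed positive law on the preimage. For $Y$, let this law give mass at least $1-\eta$ to the level $Z_Y$.

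For $w\in Y^*$ put

$$\beta_w=Z_w+\sum_{u:\,n(u)=w}Z_u.$$

Specifying $\beta_w$ determines $Z_w$ from retained parents, and $Z_Y=\sum_{w\in Y^*}\beta_w$. For $w\in D$, write $H_w$ for $\beta_w$.

**Four populations.** In all four, $F_0=N_0$ and $F_i=F_{i-1}+N_i$. The bits $N_0,\dots,N_m$, a further bit $N$ at $v$, and the $\beta_w$ for $w\in Y^*\setminus D$ are independent private Bernoulli($\eta$) variables. It remains to specify $H_C$. Let $b\in\{0,1\}$.

For $\mu^b$, place independent fair hidden bits on a bidirected spanning tree of $D$. Let $s_w$ be the sum of those at $w$. Put

$$H_w=s_w+1\{w=v\}(bF_m+N),\qquad w\in D,$$

and let the $H_w$ for $w\in C\setminus D$ be independent fair bits. Only retained edges are used, so $\mu^b\in\mathcal M^0$.

For $\nu^b$, use a bidirected spanning tree of $C$ instead, with sums $s'_w$. Put

$$H_w=s'_w+\sum_{u:\,c(u)=w}H_u+b\sum_{i=0}^m1\{w=u_i\}N_i+1\{w=v\}N,\qquad w\in C.$$

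Then $\nu^b\in\mathcal M$.

**Equal observed laws.** The vectors $s$ and $s'$ are uniform on the vectors of even parity. Condition on all the Bernoulli($\eta$) bits.

Under $\nu^b$, the vector $H_C$ is an invertible affine function of $s'$, so it is uniform on an affine hyperplane. Summing its defining equations over $C$ shows that this hyperplane is

$$\sum_{w\in D}H_w=bF_m+N.$$

Under $\mu^b$, the vector $H_C$ is uniform on the same hyperplane. Thus $P_{\nu^b}=P_{\mu^b}$. Every combination of bits has positive probability, so all four laws are positive.

**Conclusion.** Under $\mu^b$, with or without intervention on the exposures,

$$Z_Y=bF_m+N+\sum_{w\in Y^*\setminus D}\beta_w.$$

Setting the exposures to $\mathbf 1$ or $\mathbf 0$ sets $F_0$ to 1 or 0. As $\eta\to0$, it follows that $Y(\mathbf 1)=b$ and $Y(\mathbf 0)=0$ with probability tending to one. Hence

$$\psi(P_{\nu^b})=\psi(P_{\mu^b})=T(\mu^b)\longrightarrow b.$$

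On the other hand, generate $\nu^0$ and $\nu^1$ from the same hidden and private variables. The two response types coincide whenever $N_0=\dots=N_m=0$. The total variation distance is therefore at most $(m+1)\eta$. Taking $\eta$ small proves Theorem 2(ii).

A continuous parameter on the simplex is uniformly continuous, so no continuous generalization exists. ∎

## A2 Additional materials

### A2.1 Closures

Let $D$ be connected. Consider the connected sets $C\supseteq D$ in which every vertex outside $D$ has a child in $C$. A union of such sets is another such set. Hence $\langle D\rangle$ exists, and by maximality it is intrinsic. Every vertex of $\langle D\rangle$ has a directed path to $D$ inside it.

If $C\supseteq D$ is intrinsic, then $C\cup\langle D\rangle$ is connected and each of its vertices outside $C$ has a child in it. Therefore $\langle D\rangle\subseteq C$.

To compute $\langle D\rangle$, start from $V$. Alternately restrict to the ancestors of $D$ within the current set and to the district containing $D$. Each step keeps $\langle D\rangle$, and the limit has the defining property, so the limit is $\langle D\rangle$. Applying (2) at each step expresses $Q_{\langle D\rangle}$ in terms of the observed law.

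For an arbitrary set $L$, repeatedly add $\langle D\rangle$ for a district $D$ of the current set, until the set is closed. Every closed superset of $L$ contains each iterate, so the result is the smallest closed superset $\langle L\rangle$. By construction, each added vertex has a child in its own district of $\langle L\rangle$, and each district of $\langle L\rangle$ meets $L$.

### A2.2 Comparing and checking the criteria

Clearly G4 implies G3.

Under G3, let the $C_i$ be the districts of $S$ and put $B_i=C_i\cap Y^*$. A retained edge from $C_i\setminus B_i$ into $B_i$ would start at an exposure, which G3 forbids. So G2 holds.

Under G2, a district $D\subseteq B_i$ has $\langle D\rangle\subseteq C_i$. A path violating G1 would enter $B_i$ from $C_i\setminus B_i$, which G2 forbids. So G1 holds.

Criteria G1, G3 and G4 can be read off from the closures. To check G2, start with the districts of $Y^*$ as blocks $B$, and put $C(B)=\langle B\rangle$. While some retained edge leads from a vertex $u\in C(B)\setminus B$ into $B$, do the following.

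1. If $u$ is an exposure, stop and report that G2 fails.
2. Otherwise $u$ lies in another block $B'$. Merge $B$ and $B'$, and assign the merged block the set $\langle C(B)\cup C(B')\rangle$. This set is intrinsic, because $C(B)$ and $C(B')$ are connected and share $u$.

If no such edge remains, the current blocks verify G2.

Conversely, take any partition that verifies G2. By induction, each current block $B$ lies in one of its blocks, and the intrinsic set of that block contains $C(B)$. An edge found by the procedure forces $u$ into that same block, which is impossible if $u$ is an exposure. So a reported failure is correct. There are fewer than $|V|$ merges, so the procedure runs in polynomial time.
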